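# Generalizability analyses without exchangeability: identifying the target population from changes in trial recruitment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalizability analyses in which trial participation depends on the counterfactual outcome, so that participants and non-participants are not exchangeable given covariates. The motivation is the Necrotizing Enterocolitis Surgery Trial (NEST), whose observational component was closed partly because it was thought to divert infants from randomization. We use such changes in recruitment as a source of identification. We assume that the eligible population is stable and that recruitment phases shift participation additively on some scale. The scale, the shifts, and the dependence of participation on covariates and outcome are all unknown. Our main result is that three phases identify the distribution of covariates and counterfactual outcome in the eligible population, and the fraction who participated, from trial participants alone. The result requires log-concavity and two tail conditions. Two phases are never enough, and neither tail condition can be dropped. Partial nesting can take the place of the tail conditions. With two phases, one of them nested, exchangeability becomes testable, the target population is identified under a rank condition, and an augmented weighting estimator is $\sqrt n$-consistent and asymptotically normal under smoothness conditions.

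## INTRODUCTION

We consider extending inferences from a trial to all trial-eligible individuals when participation depends on unmeasured determinants of the outcome. Standard analyses exclude this possibility by an untestable exchangeability condition [1–3]. When that condition is in doubt, the usual recourse is to sensitivity analysis or bounds [4, 5]. We show that changes in recruitment during the trial can restore point identification, even if non-participants are never counted.

The question comes from the account of NEST by Robertson et al. [1]. Infants who were not randomized could enter an observational study in the first phase of NEST, but not in the second. Robertson et al. call this a partially nested design and treat the closure as a loss of data, which they overcome under exchangeability. They also report that one reason for the closure was concern that the observational option was lowering trial enrollment. If so, the two phases are differently selected samples of one population, and the difference between them is informative about selection.

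Earlier identification results for outcome-dependent selection ask for more knowledge of the selection process. They restrict the family of distributions [6, 7], require an instrument that drives participation to one [8], specify the scale on which the instrument does not interact with the outcome [9–11], or name a covariate that is excluded from the participation mechanism [12, 13]. Most also use observed response rates. Methods for several biased samples take the selection functions to be known or parametric [14, 15].

Here, we prove that three phases identify the target population with an unknown link, an unknown participation index, and no information about non-participants (Theorem 1). To our knowledge, this is the first result of its kind. We then show how partial nesting removes the tail conditions that the theorem needs (Theorems 2 and 3), and we construct confidence intervals for the two-phase design of NEST (Theorem 4). All proofs are in the Appendix.

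## STUDY DESIGN, DATA, ESTIMANDS

**Study design and data:** Let $X$ be a vector of baseline covariates, $S$ the indicator of trial participation, $A$ the assigned treatment, and $Y$ a real-valued outcome. Let $P$ label the recruitment phase. Except in Theorem 3, there are finitely many phases, each with positive probability. We observe $(P,X,A,Y)$ for every participant. A phase is *nested* if we also observe $X$ for its non-participants. We assume complete adherence and follow-up.

**Sampling properties:** Let $D=1$ indicate that an individual appears in the data. Then $D=0$ exactly for non-participants in phases that are not nested. Their number is unknown.

**Estimands:** Fix a treatment $a$ and let $Y^a$ be the counterfactual outcome, assumed integrable. Write $W=(X,Y^a)$ and let $\mu$ be its distribution among all trial-eligible individuals. We want to learn $\mu$ and, in particular, $\theta=\mathrm E[Y^a]$. Average treatment effects follow by applying the results to each arm. A quantity is *identified* if it takes the same value under all distributions that satisfy the model conditions and produce the observed data distribution.

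## IDENTIFICATION ANALYSIS

**Identifiability conditions:** Throughout, we assume the usual conditions for a marginally randomized trial.

*A1. Consistency:* If $A=a$, then $Y=Y^a$.

*A2. Randomization:* $A$ is independent of $(W,P)$ given $S=1$.

*A3. Positivity of treatment assignment:* $e_a=\Pr[A=a\mid S=1]$ is known and positive.

In place of exchangeability over participation, we consider the following conditions.

*B1. Stable eligible population:* $W$ is independent of $P$.

*B2. Additive phase effects on some scale:* For an unknown distribution function $F>0$, an unknown measurable function $\gamma$, and unknown constants $\alpha_k$,
$$\pi_k(W):=\Pr[S=1\mid W,P=k]=F\{\gamma(W)+\alpha_k\}.$$

*B3. Log-concavity:* $h=\log F$ is twice continuously differentiable and $h''<0$.

*B4. Tails:* (i) The support of $\gamma(W)$ is $\mathbb R$. (ii) $h''(u)$ has a finite limit as $u\to-\infty$.

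**Reasoning about the identifiability conditions:** Condition B1 adds stability of outcomes to the covariate stability considered in [1]. Corollary 1 relaxes it.

Condition B2 holds if individuals enroll when a latent willingness $\gamma(W)+\epsilon$ exceeds a phase-specific threshold, with $\epsilon$ independent of $(W,P)$. The function $\gamma$ may contain any interaction between covariates and outcome. The condition is arm-specific, so for a treatment effect it must hold in both arms, possibly with different $F$, $\gamma$, and $\alpha_k$.

Condition B3 says that stronger recruitment raises participation proportionally more among those least likely to participate. The logit, probit, and complementary log-log links satisfy B3 and B4(ii). Condition B4(i) says that participation probabilities range over the whole unit interval. Theorems 2–4 do not use B4.

**Identification with three phases:** Let $Q_k$ be the observed distribution of $(X,Y)$ given $S=1,A=a,P=k$. Under A1–A3 and B1,
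$$dQ_k=\frac{\pi_k\,d\mu}{c_k},\qquad c_k=\Pr[S=1\mid P=k]. \tag{1}$$
Without nesting, nothing on the right side is observed.

**Theorem 1.** *Suppose B1–B4 hold for three phases of known order, $\alpha_0<\alpha_1<\alpha_2$. Then $(Q_0,Q_1,Q_2)$ determines the participation probabilities $\pi_k(W)$, the participation rates $c_k$, and the distribution $\mu$. In particular, $\mathrm E[Y^a]$ is identified from trial participants alone.*

The idea is easiest to see when the shifts are equally spaced. The density ratios between phases reveal each individual's two gains, $v=\log(\pi_1/\pi_0)$ and $\log(\pi_2/\pi_1)$. The second gain is an increasing function $\Psi$ of the first. It is also the *first* gain of someone whose willingness is one step higher. Passing from person to person in this way, we eventually approach certain participation, so
$$\log\pi_1=-\Psi(v)-\Psi(\Psi(v))-\cdots .$$
Related chaining arguments are used with discrete instruments [16, 17], and related tail conditions in duration models [18].

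When the spacing is unknown and unequal, the observed gains no longer form a chain. They do, however, satisfy a discrete conservation law. We prove uniqueness by adapting the $L^1$ comparison argument for discrete shock profiles [19, 20].

**Corollary 1.** *Let $V$ be a function of $X$ with $\Pr[P=k\mid V]>0$ for $k=0,1,2$. Suppose the conditions of Theorem 1 hold given $V$, with the link and shifts allowed to depend on $V$. Then the joint distribution of $(P,W,S)$ is identified from participants alone, however the distribution of $V$ changes between phases.*

For a continuous outcome that affects participation, we may take $V=X$. Then $\mathrm E[Y^a]$ is identified with neither exchangeability nor covariate stability.

The next result shows the limits of Theorem 1.

**Proposition 1.** *Suppose no phase is nested.*

1. *With two phases, $\mu$ is not identified at any distribution satisfying B1–B4 with $\alpha_0<\alpha_1$.*
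2. *If either part of B4 is removed, $\mathrm E[Y^a]$ is not identified in general, for any finite number of phases.*

With a single phase, nesting does not help, because every participation probability in $(0,1)$ has the form in B2.

**Identification with two phases, one of them nested:** Now let $P\in\{0,1\}$ with phase 0 nested, as in NEST. Let $Q$ be the distribution of $(X,Y)$ given $S=1,A=a$, pooled over phases. Define
$$R=r(X,Y)=\Pr[P=1\mid X,Y,S=1,A=a],\qquad t(X)=\frac{\Pr[P=0\mid X,D=1]}{\Pr[S=1\mid X,D=1]}.$$
We call $R$ the *phase score*. It is a regression among participants, with the outcome as one of the predictors. The function $t$ is the ratio used for weighting in [1]. For a function $\eta$ on $[0,1]$, write
$$T\eta(X)=\mathrm E_Q[\eta(R)\mid X].$$
When $Y$ takes finitely many values, let $m(X)$ be the vector of probabilities $Q(Y=y\mid X)$, assumed positive, and let $\mathbf R$ be the vector of scores $r(X,y)$.

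**Theorem 2.** *Suppose B1–B3 hold with $\alpha_0\ne\alpha_1$.*

1. *There is a positive function $\omega$ such that*
$$d\mu\propto\omega(R)\,dQ,\qquad T\omega=t. \tag{2}$$
2. *$S$ and $Y^a$ are independent given $(X,P=0)$ if and only if $P$ and $Y$ are independent given $(X,S=1,A=a)$.*
3. *The equation $T\omega=t$ has a unique positive solution, and hence $\mu$ is identified, if the true distribution has any one of these properties:*
   - *(a) $Y$ takes finitely many values and $G=\mathrm E_Q[m(X)m(X)^\top\mid\mathbf R]$ is almost surely nonsingular.*
   - *(b) $Y$ is binary, and the distribution of $\mathbf R$ is equivalent to Lebesgue measure on a connected open set whose two coordinate projections intersect.*
   - *(c) Under $\mu$, $\gamma(W)$ given $X$ is normal with constant positive variance, and its conditional mean has a density.*

Part 1 says that the weight needed to remove outcome-dependent selection is a function of one observable score. Part 2 says that, in this model, an observable comparison of the two trial phases is equivalent to exchangeability.

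Properties (a) and (b) concern only observed variables. For a binary outcome, (a) says that the outcome risk still varies once the two scores are fixed. The investigator does not have to name an excluded covariate. Nor does the investigator have to assume (c): when it is true, uniqueness holds within the whole model.

**Identification with gradually changing recruitment:** Last, let $P$ be calendar time, with positive density on an interval. Assume B1–B3, with $\alpha_p$ continuous in $p$ and $h$ infinitely differentiable.

**Theorem 3.** *Suppose the trial is nested during a subinterval on which $\alpha_p$ is not constant. Suppose also that $\gamma(W)$ has no atoms and its support is an interval, possibly bounded. If, for the true link,*
$$K=\{\log(-h'')\}''/h''$$
*is not constant on any interval, then $\mu$ is identified.*

This result needs no covariates, and the change in recruitment may be arbitrarily small. It covers the probit and complementary log-log links. It does not cover the logit link, for which $K\equiv2$.

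## ESTIMATION AND INFERENCE

We return to the design of Theorem 2, with $n$ independent observations from the distribution given $D=1$. Write $\rho=\Pr[P=0\mid D=1]$ and let $\|\cdot\|$ be the $L^2(Q)$ norm.

**Outcome modeling:** The usual outcome regression is replaced by a function $\beta=T\zeta$ that satisfies
$$\mathrm E_Q[Y-\beta(X)\mid R]=0. \tag{3}$$
Such representers are used in [13, 21]. Our setting differs in that the conditioning variable $R$ must itself be estimated.

If the eigenvalues of $G$ in Theorem 2(a) are at least $\kappa>0$, then
$$\|T\eta\|^2\ge\kappa\,\mathrm E_Q\sum_y\eta\{r(X,y)\}^2\ge\kappa\|\eta(R)\|^2 .$$
In that case (2) is well posed, and (3) has the square-integrable solution $\zeta=(T^*T)^{-1}\mathrm E_Q[Y\mid R]$, where $T^*$ is the adjoint of $T$. For continuous outcomes, existence of $\zeta$ is an additional restriction.

**Weighting:** Fix $M\geq1$. Let $\mathcal Z$ be the functions on $[0,1]$ that are bounded by $M$ and $M$-Lipschitz, and let $\mathcal W=\{\eta\in\mathcal Z:\eta'\in\mathcal Z\}$. Split the sample into three equal folds.

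On the first fold, estimate $r$, $t$, and the conditional distribution $m(dy\mid x)$ of $Y$ under $Q$. We require $\widehat r\in[0,1]$ and that $\widehat m$ be a probability kernel. Put $\widehat R=\widehat r(X,Y)$ and
$$\widehat T\eta(x)=\int\eta\{\widehat r(x,y)\}\,\widehat m(dy\mid x).$$
Let $\mathbb Q_n$ average over participants in the second fold who were assigned to $a$. Choose
$$\widehat\omega\in\arg\min_{\eta\in\mathcal W}\mathbb Q_n(\widehat T\eta-\widehat t\,)^2,\qquad
\widehat\zeta\in\arg\min_{\eta\in\mathcal Z}\mathbb Q_n\{(\widehat T\eta)^2-2\eta(\widehat R)Y\},$$
and set $\widehat\beta=\widehat T\widehat\zeta$.

**Augmented weighting estimator:** Evaluate these functions on the third fold, and rotate the folds so that each observation is evaluated once. With $I_i=I(S_i=1,A_i=a)/e_a$ and $n_0=\sum_iI(P_i=0)$, define
$$\widehat\theta=\frac1{n_0}\sum_{i=1}^n\Big[I(P_i=0)\widehat\beta(X_i)+I_i\big\{\widehat\omega(\widehat R_i)+\widehat\omega'(\widehat R_i)(P_i-\widehat R_i)\big\}\big\{Y_i-\widehat\beta(X_i)\big\}\Big].$$
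This has the form of the augmented estimator in [1]. The derivative term removes the first-order effect of estimating the phase score, following the general approach of [22, 23].

**Inference:** We use three further conditions.

*C1. Uniqueness:* $Y$ is bounded, $R$ has no atoms, and a bounded $\eta$ with $T\eta=0$ satisfies $\eta(R)=0$ almost surely. The last requirement holds under Theorem 2(a) or (b).

*C2. Smoothness:* $\omega$ has a version in $\mathcal W$, and (3) has a solution $\zeta\in\mathcal Z$.

*C3. First-stage rates:* With $|\cdot|_1$ denoting the total variation norm,
$$\varepsilon_n:=\|\widehat r-r\|+\|\widehat t-t\|+\big\||\widehat m(\cdot\mid X)-m(\cdot\mid X)|_1\big\|=o_p(n^{-1/3}).$$

Condition C3 concerns ordinary regressions and permits nonparametric rates.

**Theorem 4.** *Under the conditions of Theorem 2 and C1–C3, $\sqrt n(\widehat\theta-\theta)$ converges in distribution to $N(0,\rho^{-2}\mathrm E[\phi^2\mid D=1])$, where*
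$$\phi=I(P=0)\{\beta(X)-\theta\}+\frac{I(S=1,A=a)}{e_a}\{\omega(R)+\omega'(R)(P-R)\}\{Y-\beta(X)\}.$$
*The plug-in variance estimator is consistent, so Wald intervals are asymptotically valid when the variance is positive.*

## ANALYTIC EXAMPLES

**Normal selection:** Let $S=I\{\alpha_P+\nu(X)+\epsilon>0\}$, with $(X,Y^0,Y^1,\epsilon)$ independent of $P$. Given $X$, let $(Y^0,Y^1,\epsilon)$ be normal with constant nonsingular covariance, arbitrary outcome means, and $\mathrm E[\epsilon\mid X]=0$. This is the classical selection model [6]. Regressing $\epsilon$ on $Y^a$ gives B2 in both arms, with a normal $F$ and
$$\gamma(W)=\nu(X)+b_a\{Y^a-\mathrm E[Y^a\mid X]\}.$$
If $b_a\neq0$, exchangeability fails and B4 holds. Theorem 1 then identifies the treatment effect without the investigator assuming normality. Theorem 2(c) applies if $\nu(X)$ has a density.

**Switching after closure:** In a stable population, let participation in phase 0 depend arbitrarily on unmeasured variables, with probabilities below one and bounded away from zero. Suppose closing the observational component brings a fixed fraction $s\in(0,1)$ of would-be non-participants of every type into the trial. The relation $\pi_1=\pi_0+s(1-\pi_0)$ is linear, so it survives averaging given $(X,Y^a)$. Thus B2 holds in both arms, with $F(u)=1-e^{-u}$ on the relevant range. Continuing $\log F$ to the left by its second-order Taylor polynomial gives B3.

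**A binary outcome:** Let $X$ be uniform on $[0,1]^2$, $\Pr[Y^a=1\mid X]=\operatorname{expit}(X_1+X_2)$, $\gamma=X_1+2Y^a$, and $F=\operatorname{expit}$. Standardization under exchangeability overestimates $\theta$, because participation increases with $Y^a$ at every $X$. Here $G$ is a smooth, uniformly nonsingular function of $X_1$. Equation (3) is a $2\times2$ linear system with matrix $G$ for each $X_1$, so C1 and C2 hold for large $M$. They still hold after any invertible change of coordinates for $X$, including one that makes participation depend on every recorded covariate.

## DISCUSSION

A change in recruitment can substitute for the exchangeability condition on which generalizability analyses usually rest. In the model studied here, three is exactly the number of phases needed when non-participants are unobserved. With one nested phase, two can suffice, and inference at the parametric rate is possible.

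The replacement assumptions are substantive. A secular trend in outcomes would violate B1 and be mistaken for selection. A recruitment change aimed at particular patients could violate B2. Theorem 1 uses both tails of the participation index, and we give no estimation rate for it or for Theorem 3. We do not claim that $\widehat\theta$ is efficient. Its variance can be large when the phases differ little, and a trial as small as NEST is unlikely to support a fully nonparametric analysis.

The results also bear on design. Robertson et al. [1] suggest subsampling non-participants as an alternative to closing the observational component. Our results suggest varying the recruitment effort as well, and assigning its level at random to eligible individuals. Condition B1 would then hold by design, provided that recruitment effort does not itself affect outcomes.

## APPENDIX

Tildes denote a second distribution that satisfies the model and produces the same observed data. By (1), the measures $\mu$, $\tilde\mu$, and $Q_k$ have the same null sets.

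### A. Proof of Theorem 1 and Corollary 1

**Lemma 1.** *Let $b>0$ and $H\in C^2(\mathbb R)$, with $H(u)\to0$ as $u\to+\infty$ and $H''(u)\to0$ as $u\to-\infty$. Put*
$$f(u)=H(u)-H(u-1),\qquad g(u)=H(u+b)-H(u).$$
*Suppose $\operatorname{sgn}f(u)=\operatorname{sgn}g(u)$ for every $u$, where $\operatorname{sgn}0=0$. If $f(u_0)=0$, then $H(u_0)=0$.*

*Proof.* Writing both sides in terms of an antiderivative of $H$ shows that
$$\int_{u-1}^{u}g=\int_u^{u+b}f. \tag{4}$$
Differentiation gives $f(u)+g(u)=f(u+b)+g(u-1)$. Define
$$J(u)=\int_{u-1}^u|g|-\int_u^{u+b}|f|.$$
Because $f(u)$ and $g(u)$ have the same sign, $|f(u)|+|g(u)|=|f(u+b)+g(u-1)|$. Hence
$$J'(u)=|f(u)|+|g(u)|-|f(u+b)|-|g(u-1)|\le0. \tag{5}$$

As $u\to+\infty$, $J(u)\to0$ because $H\to0$.

To find the limit at $-\infty$, consider the window $[u-1,u+b]$. If $f$ has no zero there, then $f$ and $g$ have one common sign throughout the window, and (4) gives $J(u)=0$. Otherwise $f$ and $g$ have a common zero in the window. Both are then bounded there by $1+b$ times the supremum of $|f'|+|g'|$ over the window. That supremum tends to zero because $H''\to0$. Thus $J(u)\to0$ as $u\to-\infty$.

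A monotone function with both limits zero vanishes, so equality holds in (5) everywhere. If $f(u)=0$, then $g(u)=0$, and equality forces $f(u+b)=0$. By induction, $g(u_0+jb)=0$ for every integer $j\ge0$. Therefore $H(u_0)=H(u_0+jb)$ for all $j$, and the right side tends to zero. ∎

**Normalization.** Replace $\gamma$ by $(\gamma+\alpha_1)/(\alpha_1-\alpha_0)$ and $F(u)$ by $F\{(\alpha_1-\alpha_0)u\}$. The shifts become $(-1,0,b)$ for some $b>0$, while the $\pi_k$ and conditions B3–B4 are preserved. Do the same for the second distribution. Define
$$d_-(u)=h(u)-h(u-1),\qquad d_+(u)=h(u+b)-h(u).$$
Since $h$ is increasing, strictly concave, and tends to zero at $+\infty$, both functions are positive, strictly decreasing, and tend to zero at $+\infty$. Hence $\Psi=d_+\circ d_-^{-1}$ is continuous and strictly increasing on $d_-(\mathbb R)=(0,v^*)$, where $v^*\le\infty$.

**Step 1: $\Psi$ is identified.** By (1),
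$$\log\frac{dQ_1}{dQ_0}=d_-(\gamma)-\log\frac{c_1}{c_0},\qquad \log\frac{dQ_2}{dQ_1}=d_+(\gamma)-\log\frac{c_2}{c_1}.$$
By B4(i), $d_-(\gamma)$ and $d_+(\gamma)$ have essential infimum zero. This determines the two constants. Therefore, on a set $E$ of probability one,
$$d_-(\gamma)=\tilde d_-(\tilde\gamma),\qquad d_+(\gamma)=\tilde d_+(\tilde\gamma). \tag{6}$$
Both $\gamma(E)$ and $\tilde\gamma(E)$ are dense in $\mathbb R$. The common values in the first equation are thus dense in both $(0,v^*)$ and $(0,\tilde v^*)$. These intervals must be equal, and $\Psi=\tilde\Psi$ by continuity.

**Step 2: the spacing and the limiting curvature are identified.** Let $\ell=-\lim_{u\to-\infty}h''(u)\ge0$. As $u\to-\infty$,
$$d_-(u)-\frac{d_+(u)}b=\int_0^1\{h'(u-s)-h'(u+bs)\}\,ds\longrightarrow\frac{\ell(1+b)}2. \tag{7}$$
If $\ell=0$, this limit is zero while $d_-(u)$ stays bounded away from zero. If $\ell>0$, then $d_-(u)\to\infty$. In both cases, dividing (7) by $d_-(u)$ gives $\Psi(v)/v\to b$ as $v\uparrow v^*$. Hence $\tilde b=b$. Equation (7) also says that $v-\Psi(v)/b\to\ell(1+b)/2$, so $\tilde\ell=\ell$.

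**Step 3: participation probabilities are identified.** Fix $w\in E$. Set $u_0=\gamma(w)$, $\tau=\tilde\gamma(w)-u_0$, and
$$H(u)=h(u)-\tilde h(u+\tau).$$
Then $H\to0$ at $+\infty$, and $H''\to\tilde\ell-\ell=0$ at $-\infty$. By Steps 1 and 2, the functions in Lemma 1 are
$$f(u)=d_-(u)-\tilde d_-(u+\tau),\qquad g(u)=\Psi\{d_-(u)\}-\Psi\{\tilde d_-(u+\tau)\}.$$
They have the same sign because $\Psi$ is strictly increasing, and $f(u_0)=0$ by (6). The lemma gives $H(u_0)=0$, which is $\pi_1(w)=\tilde\pi_1(w)$. Equation (6) then gives equality for $\pi_0$ and $\pi_2$. Finally,
$$c_k^{-1}=\int\pi_k^{-1}\,dQ_k,\qquad d\mu=c_k\pi_k^{-1}\,dQ_k .$$
This proves Theorem 1.

For Corollary 1, apply the theorem to the conditional distributions given almost every value of $V$. This identifies $\pi_P(W)$. The distribution of $(P,W)$ is its distribution among participants, reweighted by $1/\pi_P(W)$ and normalized. ∎

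### B. Proof of Proposition 1

Each construction has $\tilde\pi_k\,d\tilde\mu=C\pi_k\,d\mu$ with $C$ free of $k$. The distribution of $(P,W)$ among participants is therefore unchanged.

**Two phases.** Normalize the shifts to $(-1,0)$. Let $\chi\ne0$ be smooth with compact support in $(0,1)$, and put $\tilde h=h+\delta\chi$. For small $\delta>0$, $e^{\tilde h}$ is a distribution function satisfying B3 and B4(ii).

The function $\tilde d_-(u)=d_-(u)+\delta\{\chi(u)-\chi(u-1)\}$ is strictly decreasing and equals $d_-$ outside $(0,1)\cup(1,2)$. Hence $L=\tilde d_-^{-1}\circ d_-$ is an increasing homeomorphism of $\mathbb R$ that fixes every point outside those intervals. Set
$$\tilde\gamma=L(\gamma),\qquad d\tilde\mu\propto\exp\{h(\gamma)-\tilde h(\tilde\gamma)\}\,d\mu.$$
The exponential factor is positive and bounded, so B4(i) is preserved. We have $\tilde\pi_1\,d\tilde\mu\propto\pi_1\,d\mu$ and $\tilde\pi_1/\tilde\pi_0=\pi_1/\pi_0$, as required.

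The factor equals one when $\gamma\notin[0,2]$. On $(1,2)$ we have $\tilde h=h$, and $L(u)\ne u$ wherever $\chi(u-1)\ne0$. The factor therefore differs from one on an open set of values of $\gamma$. Thus $\tilde\mu\ne\mu$.

**Removing a tail condition.** Write $s_k=e^{-\alpha_k}$, choose $0<\delta<\min_ks_k$, and put $\tilde s_k=s_k-\delta$.

Without B4(ii), take $F(u)=\tilde F(u)=\exp(-e^{-u})$, so that $\pi_k=\exp(-s_ke^{-\gamma})$. Set $\tilde\gamma=\gamma$ and $d\tilde\mu\propto\exp(-\delta e^{-\gamma})\,d\mu$.

Without B4(i), take $F=\tilde F=\operatorname{expit}$, so that $\pi_k=e^\gamma/(e^\gamma+s_k)$. Set $e^{\tilde\gamma}=e^\gamma+\delta$ and $d\tilde\mu\propto e^\gamma(e^\gamma+\delta)^{-1}d\mu$.

Both reweightings are strictly increasing in $\gamma$. They change $\mathrm E[Y^a]$ when, for example, $\gamma(W)=Y^a$ is standard normal. ∎

### C. Proof of Theorem 2

**Part 1.** Let $\lambda_k=\Pr[P=k]$. By A1–A3 and B1,
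$$dQ\propto(\lambda_0\pi_0+\lambda_1\pi_1)\,d\mu,\qquad R=\frac{\lambda_1\pi_1}{\lambda_0\pi_0+\lambda_1\pi_1}.$$
Thus $\operatorname{logit}R=\log(\lambda_1/\lambda_0)+h(\gamma+\alpha_1)-h(\gamma+\alpha_0)$, which is strictly monotone in $\gamma$ by B3. So $\gamma$ is a function of $R$, and we may define
$$\omega(R)=\frac{\lambda_0}{\lambda_0\pi_0+\lambda_1\pi_1}=\frac{\Pr[P=0\mid W]}{\Pr[S=1\mid W]}.$$
For every nonnegative or bounded $f$, we have $\mathrm E[S\omega(R)f(W)]=\mathrm E[I(P=0)f(W)]$, where $R=r(W)$. Each of the events $S=1$ and $P=0$ implies $D=1$. Writing $\sigma=\Pr[S=1\mid D=1]$, we obtain
$$\sigma\,\mathrm E_Q[\omega(R)f]=\rho\int f\,d\mu. \tag{8}$$
This is the first statement in (2). Taking $f$ to depend only on $X$ gives $T\omega=t$.

**Part 2.** The first independence says that $\pi_0$ is a function of $X$, and the second says that $R$ is. Both $\pi_0$ and $R$ are one-to-one functions of $\gamma$.

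**Part 3.** The objects $Q$, $R$, $T$, and $t$ are observed, so uniqueness of $\omega$ identifies $\mu$. Let $\tilde\omega$ be another positive solution and put $\eta=\tilde\omega-\omega$. In cases (a) and (b), $m(X)^\top\eta(\mathbf R)=0$ almost surely, with $\eta$ applied coordinatewise.

(a) Multiply by $m(X)$ and condition on $\mathbf R$. This gives $G\eta(\mathbf R)=0$, so $\eta(\mathbf R)=0$.

(b) Both entries of $m(X)$ are positive. Hence $\operatorname{sgn}\eta(r_0)=-\operatorname{sgn}\eta(r_1)$ for almost every $(r_0,r_1)$ in the open set. By Fubini's theorem, both sides are almost everywhere constant on each open rectangle in that set. Connectedness makes the constant, say $s$, the same for all rectangles. So $\operatorname{sgn}\eta=s$ almost everywhere on one projection and $\operatorname{sgn}\eta=-s$ almost everywhere on the other. The projections are open and intersect, so $s=0$.

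(c) Write $\tilde\omega(R)/\omega(R)=\xi(\gamma)$. By (2), $\mathrm E_\mu[\xi(\gamma)\mid X]=T\tilde\omega/T\omega=1$. Let $\varphi$ be the centered normal density with the stated variance. Then
$$\int\xi(u)\varphi(u-\nu)\,du=1$$
for all $\nu$ in a set of positive Lebesgue measure. The Laplace transforms of $\xi\varphi$ and $\varphi$ therefore agree on a set of positive measure. Both are finite and analytic on the interior of its convex hull, so they agree on an interval. Hence $\xi=1$ almost everywhere. ∎

### D. Proof of Theorem 3

By continuity in $p$, the data determine every $Q_p$, and they determine $c_p$ at nested times. Equation (1) gives, for each $p$ and almost every $w$,
$$h\{\alpha_p+\gamma(w)\}-\tilde h\{\tilde\alpha_p+\tilde\gamma(w)\}=\log\frac{c_p}{\tilde c_p}+\log\frac{d\tilde\mu}{d\mu}(w). \tag{9}$$

Subtract (9) at two times with different $\alpha_p$. By B3, the difference of the $h$ terms is a smooth function of $\gamma$ with nonvanishing derivative. The two values of $\tilde\alpha_p$ must therefore differ, and the difference of the $\tilde h$ terms can be inverted. This shows that $\tilde\gamma=L(\gamma)$, where $L$ is smooth with $L'\ne0$ on the interior of the support of $\gamma(W)$.

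By continuity, $h(\alpha_p+u)-\tilde h\{\tilde\alpha_p+L(u)\}$ is then a function of $p$ plus a function of $u$ throughout that interior. Subtracting at two values of $u$ shows in the same way that $\tilde\alpha_p=B(\alpha_p)$, with $B$ smooth and $B'\ne0$. Thus
$$\Lambda(\alpha,u)=h(\alpha+u)-\tilde h\{B(\alpha)+L(u)\}$$
has zero mixed derivative on an open rectangle. That is,
$$h''(\alpha+u)=\tilde h''\{B(\alpha)+L(u)\}\,B'(\alpha)L'(u). \tag{10}$$

Take logarithms of absolute values in (10), apply $\partial_\alpha\partial_u$, and divide by (10). The result is
$$K(\alpha+u)=\tilde K\{B(\alpha)+L(u)\}.$$
(This is invariance of curvature for the metric defined by a mixed derivative; compare [24].) Differentiating in each variable shows that $B'(\alpha)=L'(u)$ wherever $K'(\alpha+u)\ne0$. Such points are dense, so $B'$ and $L'$ equal the same constant.

It follows that $\Lambda$ depends only on $\alpha+u$. Its mixed derivative is zero, so $\Lambda=\lambda(\alpha+u)+C$ for constants $\lambda$ and $C$. At two nested times with different $\alpha_p$, we have $c_p=\tilde c_p$, and (9) forces $\lambda=0$. Then $d\tilde\mu/d\mu$ is constant, so $\tilde\mu=\mu$. ∎

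To check the probit and complementary log-log links, note that both are analytic. If $K$ were constant on an interval, $\log(-h'')-Kh$ would be affine on $\mathbb R$. Then $-h''(u)\ge e^{-Cu}$ for some $C>0$ and all large $u$. Integrating twice gives $-h(u)\ge e^{-Cu}/C^2$. This is impossible, because $-h\sim1-F$ decays faster than any exponential for these links.

### E. Proof of Theorem 4

Consider one assignment of the folds. Let $\|\cdot\|_n$ be the $L^2(\mathbb Q_n)$ norm. It averages over $N$ observations, where $N/n$ converges in probability to a positive constant. Given $N$, these are independent draws from $Q$.

We use two standard facts [25, Theorems 2.7.1 and 2.5.6]. The logarithms of the supremum-norm covering numbers of $\mathcal Z$ and $\mathcal W$ at radius $\delta$ are $O(\delta^{-1})$ and $O(\delta^{-1/2})$, respectively. Over a bounded class with logarithmic covering number $O(\delta^{-1})$, sample means converge uniformly at rate $O_p(N^{-1/2})$.

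**Step 1: estimation of $\omega$.** Define
$$\Delta(x)=|\widehat m(\cdot\mid x)-m(\cdot\mid x)|_1+\int|\widehat r-r|(x,y)\,m(dy\mid x)+|\widehat t-t|(x).$$
Then $|\widehat T\eta-T\eta|\le M\Delta$ for all $\eta\in\mathcal Z$. Also $\|\Delta\|\le\varepsilon_n$, so $\|\Delta\|_n=o_p(n^{-1/3})$ by Markov's inequality given the first fold. Comparing $\widehat\omega$ with the feasible function $\omega$, and using $T\omega=t$, gives
$$\|T(\widehat\omega-\omega)\|_n\le2(M+1)\|\Delta\|_n .$$

For a fixed $f$ with $|f|\le2M$, Chernoff's bound gives
$$\Pr\big[\|f\|_n^2\le\|f\|^2/2\mid N\big]\le\exp\{-N\|f\|^2/(32M^2)\}.$$
Take a net of $\mathcal W$ with radius $\delta=n^{-2/5}$. Its logarithmic size is $O(n\delta^2)$. Apply the bound to every $f=T(\eta-\omega)$ with $\eta$ in the net and $\|f\|\ge C\delta$, for a large constant $C$. Since $T$ is a contraction in the supremum norm, a union bound shows that, with probability tending to one,
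$$\|T(\eta-\omega)\|\le\sqrt2\,\|T(\eta-\omega)\|_n+(C+3)\delta\qquad\text{for all }\eta\in\mathcal W.$$
Therefore
$$\|T(\widehat\omega-\omega)\|=o_p(n^{-1/3}). \tag{11}$$

If $\eta\in\mathcal W$ and $T(\eta-\omega)=0$, then C1 gives $\eta=\omega$ on the support of $R$. That support has no isolated points, so $\eta'=\omega'$ there too. Because $\mathcal W$ is compact in $C^1[0,1]$, equation (11) implies that $\widehat\omega\to\omega$ and $\widehat\omega'\to\omega'$ uniformly on the support of $R$, in probability.

**Step 2: estimation of $\beta$.** By (3),
$$\mathrm E_Q[(T\eta)^2-2\eta(R)Y]=\|T(\eta-\zeta)\|^2-\|T\zeta\|^2 .$$
The criterion minimized by $\widehat\zeta$ differs from the left side by $o_p(n^{-1/3})$, uniformly over $\mathcal Z$. Replacing $(\widehat T,\widehat R)$ by $(T,R)$ costs at most a constant times $\|\Delta\|_n+\|\widehat R-R\|_n$, and the remaining sampling error is $O_p(n^{-1/2})$. Hence $\|T(\widehat\zeta-\zeta)\|^2=o_p(n^{-1/3})$, and
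$$\|\widehat\beta-\beta\|\le M\|\Delta\|+\|T(\widehat\zeta-\zeta)\|=o_p(n^{-1/6}). \tag{12}$$

**Step 3: bias.** Let $\widehat\phi$ be $\phi$ with the estimated functions and the true $\theta$. Hold the first two folds fixed. By (8),
$$\mathrm E[I(P=0)(\widehat\beta-\theta)\mid D=1]=-\sigma\,\mathrm E_Q[\omega(R)(Y-\widehat\beta)].$$
Among participants assigned to $a$, the conditional mean of $P$ given $(X,Y)$ is $R$. Thus
$$\mathrm E[\widehat\phi\mid D=1]=\sigma\,\mathrm E_Q\Big[\big\{\widehat\omega(\widehat R)+\widehat\omega'(\widehat R)(R-\widehat R)-\omega(R)\big\}(Y-\widehat\beta)\Big].$$
The first two terms in braces differ from $\widehat\omega(R)$ by at most $M(\widehat R-R)^2/2$. Using (3) to replace $Y$ by $\beta(X)$, and then conditioning on $X$, we obtain
$$\mathrm E[\widehat\phi\mid D=1]=\sigma\,\mathrm E_Q\big[T(\widehat\omega-\omega)\,(\beta-\widehat\beta)\big]+O(\|\widehat r-r\|^2).$$
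This is $o_p(n^{-1/2})$ by (11), (12), and C3. The same calculation with the true functions gives $\mathrm E[\phi\mid D=1]=0$.

**Step 4: limiting distribution.** All the functions involved are uniformly bounded. Steps 1 and 2 and the Lipschitz bounds show that $\widehat\phi\to\phi$ in $L^2$, in probability. By Chebyshev's inequality given the first two folds, the centered average of $\widehat\phi-\phi$ over the third fold is $o_p(n^{-1/2})$. Summing over the three rotations,
$$\widehat\theta-\theta=\frac1{n_0}\sum_{i=1}^n\widehat\phi_i=\frac1{\rho n}\sum_{i=1}^n\phi_i+o_p(n^{-1/2}).$$
The central limit theorem gives the stated distribution. Boundedness, the $L^2$ convergence of $\widehat\phi$, and consistency of $\widehat\theta$ and $n_0/n$ give consistency of the plug-in variance. ∎
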